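# Tight Bounds on the Experiment Length for Data-Based Stabilization of Fully Actuated Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a single noise-free trajectory can be if it is to certify a stabilizing controller for a linear network whose graph is known and whose couplings are unknown and not bounded a priori. The answer is an integer $\kappa$ obtained by peeling the graph. For almost every system and initial state, no experiment shorter than $\kappa$ certifies a linearly bounded controller, even if the experiment is centralized, adaptive and randomized. For fully actuated networks and initial states without zero entries, a randomized local rule needs exactly $\kappa$ steps if the input matrices are known, and at most $2\kappa$ if they are not. For $N$ scalar agents on graphs of degeneracy at most $d\le N/2$, the worst-case value of $\kappa$ is $\Theta(d\log(N/d))$, however large the maximum degree is. In contrast, identification and local Hankel representations need at least as many samples as there are states in the largest neighborhood.

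## I. Introduction

A controller designed from data becomes available only when the experiment ends, and an unstable plant may diverge in the meantime. In networks, data-based methods usually have each agent learn the effect of all its neighbors, so the best-connected agent sets the duration for everyone. We show that stabilization can require far less, and we determine how much it does require.

*Literature Review:* Allibhoy and Cortés [1] extend the fundamental lemma [2] to networks. Each agent represents its trajectories by a Hankel matrix of local data, and the agents jointly solve a predictive control problem. Their a priori excitation condition leads to $O(n^2+mn)$ samples for $n$ states and $m$ inputs [1, Remark IV.5]. They name scalability and insufficiently exciting inputs as open directions. Their alternative local condition and the localized scheme of [3] replace the size of the network by that of a neighborhood, which can be just as large.

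For unstructured systems, a fixed input works for every controllable plant only if it is persistently exciting [4], [5]; see [6] for robust versions. Online design needs $n+m$ samples for identification [7], and certifying stabilization needs at least $n$ [8]. Informativity with a known input matrix or with structural priors is studied in [9], [10]. Other work obtains different guarantees from further assumptions, such as few unstable modes [11], noise-driven sparse or symmetric dynamics [12], [13], or known parameter bounds [14]. We know of no earlier result that gives the optimal length for each graph, or an experiment shorter than the largest neighborhood that certifies stabilization.

We borrow several ideas. Scaling a perturbation that the data cannot see comes from [8]. Gaussian priors yield lower bounds for unstructured problems in [15], [16]. Canceling the learned part of the dynamics online appears in [17]. Peeling sparse graphs is standard in distributed computing [18], and binomial trees and the order $d\log N$ are familiar from online coloring [19].

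*Statement of Contributions:* We work with exact data, no prior bound on the system, and the linearly bounded controllers of Section II. We introduce a graph invariant $\kappa$ and prove the following.

1. For any set of actuated nodes and almost every system and initial state, every experiment needs $\kappa$ steps. If the experimenter chooses the initial state, $(\kappa-1)/3$ steps are still needed (Theorem V.4).
2. For fully actuated networks, a rule that uses only the local measurements of [1] succeeds almost surely in $\kappa$ steps with known input matrices, and in at most $2\kappa$ steps with unknown ones. One extra step is used if the initial state has zero entries (Theorem VI.1).
3. For scalar agents, the largest $\kappa$ over graphs with $N$ nodes and degeneracy at most $d\le N/2$ is $\Theta(d\log(N/d))$ (Proposition IV.2).

Thus a fully actuated tree or planar network of scalar agents can be stabilized from $O(\log N)$ samples, and some trees need that many. The main new step is a rank inequality, Lemma V.3: the time an agent waits for some neighbors to become predictable adds to the time it spends learning the others. We also extend the upper bound to underactuated agents with matched couplings. Unlike [1], we seek stability only, and not optimality for a quadratic cost.

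*Notation:* We write $[a,b]=\{a,\dots,b\}$. In an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, node $i$ has neighbors $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The graph has *degeneracy* at most $d$ if every nonempty subgraph has a node of degree at most $d$. Trees have degeneracy $1$ and planar graphs at most $5$. For a set $R$ of nodes or coordinates, $x_R$ is the corresponding part of $x$, padded with zeros when convenient. Coordinate vectors are denoted $e_\alpha$. A maximum over the empty set is $0$.

## II. Preliminaries

We use one published result, and only in Section VI-B.

**Lemma II.1** *(Shortest Exciting Input [7]):* If $(A,B)$ is controllable with $n$ states and $m$ inputs, then from any initial state some input makes the vectors $\operatorname{col}(x(t),u(t))$, $t\in[0,n+m-1]$, linearly independent.

A causal controller $u(t)=\phi_t(x(0),\dots,x(t))$ is *linearly bounded* if, for some $\gamma\ge2$,
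$$\|u(t)\|\le\max_{s\le t}\gamma^{t-s+1}\|x(s)\| .$$
This class contains static and dynamic linear feedback started at rest. It also allows errors proportional to recent states, such as those of the inexact solver in [1].

**Lemma II.2** *(Destabilizing Perturbations):* Let $\Delta\neq0$ be a square matrix that preserves the Euclidean norm of vectors in its image. For any $(A,B)$ and any linearly bounded controller, the closed loop with $(A+\theta\Delta,B)$ has an unbounded trajectory for all large $\theta$.

*Proof.* Put $\mu(t)=\max_{s\le t}\gamma^{t-s}\|x(s)\|$, $v(t)=\|\Delta x(t)\|$ and $c=\|A\|+\gamma\|B\|$. Then $\|x(t+1)-\theta\Delta x(t)\|\le c\mu(t)$. Choose a nonzero $x(0)\in\operatorname{im}\Delta$, so that $\mu(0)=v(0)>0$. If $\mu(t)\le2v(t)$, then
$$v(t+1)\ge(\theta-2c\|\Delta\|)v(t),\qquad\|x(t+1)\|\le(\theta+2c)v(t).$$
For large $\theta$ we have $\theta-2c\|\Delta\|\ge\max\{\gamma,\theta/2+c\}$. Hence $v(t+1)\ge\gamma v(t)$ and
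$$\mu(t+1)=\max\{\gamma\mu(t),\|x(t+1)\|\}\le2v(t+1).$$
By induction, $v(t)\ge\gamma^tv(0)$. ∎

## III. Problem Formulation

As in [1], the $N$ agents occupy the nodes of $\mathcal G$ and obey
$$x_i(t+1)=A_{ii}x_i(t)+\sum_{j\in\mathcal N_i}A_{ij}x_j(t)+B_iu_i(t),\tag{1}$$
with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. We abbreviate this as $x(t+1)=Ax(t)+Bu(t)$ and set $\bar n=\max_in_i$. An unactuated node has $B_i=0$. The network is *fully actuated* if every $B_i$ is square and invertible. Agent $i$ measures $u_i$ and $y_i=x_{\bar{\mathcal N}_i}$. The entries of all blocks $A_{ii}$ and $A_{ij}$ are independent unknowns, and "almost every $A$" refers to Lebesgue measure on these entries.

An *experiment* is a sequence of Borel maps $u(t)=\pi_t(x(0),\dots,x(t),\omega)$, where $\omega$ is a random seed independent of the system. Every adaptive controller is an experiment in this sense. The *data of length $T$* are $x(0),\dots,x(T)$ and $u(0),\dots,u(T-1)$.

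A system of the form (1) is *consistent* if it can generate the data. When $B$ is known, we also require a consistent system to have the true $B$. Following [8], we call the data *informative* if there is a single linearly bounded controller under which all trajectories of all consistent systems tend to zero. Data that are informative with $B$ unknown are also informative with $B$ known.

Our goal is the smallest $T$ at which an experiment can produce informative data. The benchmark is
$$D=\max_i\sum_{j\in\bar{\mathcal N}_i}n_j .$$
Identifying $A$ requires the samples of each $y_i$ to span their space, so it needs $T\ge D$. A Hankel representation of all local trajectories, as in [1], must reproduce every initial value of $y_i$. Some agent's matrix therefore needs at least $D$ columns.

## IV. A Graph Invariant for Experiment Length

### A. Peeling the Graph

Fix integers $c_i\ge1$ and let $\mathcal V_0=\mathcal V$. Given $\mathcal V_s$, put
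$$w_i(s)=\sum_{j\in\mathcal N_i\cap\mathcal V_s}n_j .$$
Obtain $\mathcal V_{t+1}$ from $\mathcal V_t$ by removing each node $i$ for which $t\ge c_i+s+w_i(s)$ for some $s\in[0,t]$. Taking $s=0$ shows that every node is eventually removed. If $k_i$ is the last $t$ with $i\in\mathcal V_t$, then
$$k_i=c_i+\min_{s\ge0}\Big(s+\sum_{j\in\mathcal N_i:\,k_j\ge s}n_j\Big).\tag{2}$$
Informally, agent $i$ waits until time $s$. It then spends one sample on each state of the neighbors still active, and $c_i$ samples on itself.

We write $\kappa_i$ for $k_i$ when $c_i=n_i$ for all $i$, and $\kappa_i'$ when $c_i=2n_i$ for all $i$. Our invariant is
$$\kappa=\max_i\kappa_i .$$
It satisfies $\bar n\le\kappa\le D$.

Let $s_i$ be the smallest minimizer in (2), and let $J_i=\{j\in\mathcal N_i:k_j\ge s_i\}$. List $J_i=\{j_1,\dots,j_p\}$ in order of nondecreasing $k_j$, and put $\sigma_q=n_{j_1}+\dots+n_{j_q}$, with $\sigma_0=0$. Then $k_i=c_i+s_i+\sigma_p>s_i$.

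**Lemma IV.1** *(Properties of the Peeling):*

1. For $q\in[1,p]$, we have $k_{j_q}\ge s_i+\sigma_q-1$.
2. Suppose real numbers $r_i$ satisfy $r_i\le c_i+s+\sum_{j\in\mathcal N_i:\,r_j\ge s}n_j$ for all $i$ and all integers $s\ge0$. Then $r_i\le k_i$ for all $i$.
3. For all $i$, we have $\kappa_i'\le2\kappa_i$.

*Proof.* For 1), take $s=k_{j_q}+1>s_i$. Then $w_i(s)\le w_i(s_i)-\sigma_q$, so minimality of $s_i$ gives $s\ge s_i+\sigma_q$.

For 2), suppose the claim fails, and choose $i$ with $r_i>k_i$ and $k_i$ smallest. Every neighbor with $k_j<s_i$ then has $r_j\le k_j<s_i$. The hypothesis at $s=s_i$ gives $r_i\le c_i+s_i+w_i(s_i)=k_i$, a contradiction.

For 3), evaluate (2) for $\kappa'_i$ at $2s$ and divide by $2$. This shows that $r_i=\kappa_i'/2$ satisfies the hypothesis of 2) with $c_i=n_i$. ∎

### B. Sparse Graphs

**Proposition IV.2** *(Extremal Values):* Let $1\le d<N$. Every graph with $N$ nodes and degeneracy at most $d$ satisfies
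$$\kappa\le2\bar n(d+1)\ln\frac{eN}{d+1}.$$
For scalar agents, some such graph satisfies $\kappa\ge d\lfloor\log_2(N/d)\rfloor$. It can be taken to be a tree when $d=1$.

*Proof.* Evaluating (2) at $\bar ns$ shows that $r_i=\kappa_i/\bar n$ satisfies the hypothesis of Lemma IV.1(2) for scalar agents on the same graph. So it suffices to treat scalar agents.

Put $a=2d+2$ and $M_s=\sum_{t\ge s}|\mathcal V_t|$. By (2), $\kappa_i-s\le1+w_i(s)$. The set $\mathcal V_s$ spans at most $d|\mathcal V_s|$ edges, so
$$M_s=\sum_{i\in\mathcal V_s}(\kappa_i-s+1)\le\sum_{i\in\mathcal V_s}(2+w_i(s))\le a|\mathcal V_s| .$$
It follows that $M_{s+1}=M_s-|\mathcal V_s|\le(1-1/a)M_s$, and hence $M_s\le aNe^{-s/a}$.

A node with $\kappa_i=\kappa$ shows that $|\mathcal V_t|\ge1+w_i(t)\ge\kappa-t$ for $t\le\kappa$. If $\kappa\ge a$, taking $s=\kappa-a$ gives
$$a^2/2\le M_s\le aNe^{1-\kappa/a},$$
which is the claimed bound. If $\kappa<a$, the bound holds because $N\ge d+1$.

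For the lower bound, let $h=\lfloor\log_2(N/d)\rfloor$. We may assume $h\ge1$. Take the binomial tree on $2^h$ vertices, in which the root has rank $h$ and a vertex of rank $\ell$ has children of ranks $0,\dots,\ell-1$. Replace each vertex by a block of $d$ nonadjacent nodes, and each edge by a complete bipartite graph. Attach the remaining $N-d2^h$ nodes as leaves. In any subgraph a deepest node has degree at most $d$, so the degeneracy is at most $d$.

Set $r_i=hd$ on the root block, $r_i=(\ell+1)d$ on the other blocks of rank $\ell$, and $r_i=0$ on the added leaves. A node with $r_i=qd$ is adjacent to $q$ distinct blocks with values at least $d,2d,\dots,qd$, respectively. At most $s/d$ of these blocks have value below $s$. So the node has at least $qd-s$ neighbors with $r_j\ge s$, and Lemma IV.1(2) gives $\kappa\ge hd$. ∎

## V. Lower Bound for Arbitrary Experiments

We first identify what informative data must contain, and then bound how fast an experiment can collect it. For a set $R$ of state coordinates, let
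$$L_R(t)=\operatorname{span}\{x_R(0),\dots,x_R(t-1)\},$$
with $L_R(0)=\{0\}$. Write $L_i(t)$ for the corresponding span of the samples of $y_i$. Node $i$ *resolves* $j\in\bar{\mathcal N}_i$ at time $t$ if $e_\alpha\in L_i(t)$ for every coordinate $\alpha$ of $j$.

**Lemma V.1** *(Necessary Conditions for Informativity):* Suppose the data of length $T$ are informative with $B$ known. Then at time $T$ every node resolves itself, and on every edge at least one endpoint resolves the other.

*Proof.* Suppose $e_\alpha\notin L_i(T)$ for a coordinate $\alpha$ of $i$. Choose $\xi\perp L_i(T)$ supported on $\bar{\mathcal N}_i$ with $\xi_\alpha=1$. The matrix $\Delta=e_\alpha\xi^\top$ respects the graph and satisfies $\Delta x(t)=0$ for $t<T$. So $(A+\theta\Delta,B)$ is consistent for all $\theta$. Since $\Delta^2=\Delta$, Lemma II.2 contradicts informativity.

Now suppose that neither endpoint of an edge $\{i,j\}$ resolves the other. There are a coordinate $\beta$ of $j$ and a vector $\xi\perp L_i(T)$, supported on $\bar{\mathcal N}_i$, with $\xi_\beta=1$. Likewise, there are a coordinate $\alpha$ of $i$ and a vector $\eta\perp L_j(T)$, supported on $\bar{\mathcal N}_j$, with $\eta_\alpha=1$. Both nodes resolve themselves, so $\xi_\alpha=\eta_\beta=0$.

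The matrix $\Delta=e_\alpha\xi^\top+e_\beta\eta^\top$ respects the graph and annihilates $x(t)$ for $t<T$. It exchanges $e_\alpha$ and $e_\beta$, which span its image. Lemma II.2 again gives a contradiction. ∎

If $(A,B)$ is controllable, then so is $(A+\theta\Delta,B)$ for all but finitely many $\theta$. Prior knowledge of controllability, as assumed in [1], therefore does not affect the lemma.

For the next two lemmas, fix $B$ and a deterministic experiment, and draw the unknown entries of $A$ as independent standard Gaussians. The initial state is either fixed or an independent standard Gaussian vector.

Call node $i$ *unpredictable at time $t+1$* if $y_i(t)\notin L_i(t)$. At time $0$, all nodes are unpredictable if $x(0)$ is Gaussian, and none is if $x(0)$ is fixed. Let $\varphi_i(t)$ be the number of times in $[0,t-1]$ at which $i$ is unpredictable.

**Lemma V.2** *(Unpredictable States Avoid Coincidences):* Almost surely, the following holds for all $t$, all $R$, and all $\alpha\in R$ belonging to a node that is unpredictable at time $t$. We have $x_\alpha(t)\ne0$, and
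$$x_R(t)\in L_R(t)\ \Longrightarrow\ e_\alpha\in L_R(t).$$

*Proof.* Let $P_i(t)$ be the orthogonal projector onto the complement of $L_i(t)$ in the space of $y_i$. We claim that, given $x(0),\dots,x(t)$, the rows of $A$ are independent Gaussian vectors, and that each row belonging to node $i$ has covariance $P_i(t)$.

This holds at $t=0$. Suppose it holds at $t$. Since $u(t)$ is determined by the past, observing $x(t+1)$ amounts to observing the inner product of each row with the corresponding $y_i(t)$. These observations are conditionally independent Gaussians with variances $\|P_i(t)y_i(t)\|^2$. Conditioning on them preserves independence of the rows. Writing $P=P_i(t)$ and $y=y_i(t)$, it replaces $P$ by $P-Pyy^\top P/\|Py\|^2$ if $Py\ne0$, and leaves $P$ unchanged otherwise. In both cases the result is $P_i(t+1)$, which proves the claim.

Now condition on $x(0),\dots,x(t-1)$ and on all coordinates of $x(t)$ except $\alpha$. If the node of $\alpha$ is unpredictable at time $t$, then $x_\alpha(t)$ has a density. So $x_\alpha(t)\neq0$ almost surely, and $x_R(t)$ has a density on a line with direction $e_\alpha$. If $e_\alpha\notin L_R(t)$, this line meets $L_R(t)$ in at most one point. There are countably many triples $(t,R,\alpha)$, so the result follows. ∎

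**Lemma V.3** *(Waiting and Learning Add):* Almost surely, for all $i$ and $t$,
$$\dim L_i(t)\ \ge\sum_{j\text{ resolved}}n_j\ +\max_{j\text{ unresolved}}\varphi_j(t).\tag{3}$$
Here $j$ ranges over $\bar{\mathcal N}_i$, and "resolved" means resolved by $i$ at time $t$.

*Proof.* Let $K$ be the set of coordinates $\alpha$ of $y_i$ with $e_\alpha\in L_i(t)$, and let $R$ contain the other coordinates of $y_i$. Then
$$L_i(t)=\operatorname{span}\{e_\alpha:\alpha\in K\}\oplus L_R(t),$$
and $|K|$ is at least the sum in (3).

The space $L_R(t)$ contains no coordinate vector, so neither does $L_R(t')$ for $t'\le t$. An unresolved node $j$ has a coordinate in $R$. By Lemma V.2, $x_R(t')\notin L_R(t')$ at every time $t'<t$ at which $j$ is unpredictable. Hence $\dim L_R(t)\ge\varphi_j(t)$. ∎

**Theorem V.4** *(Lower Bound on Experiment Length):* Fix any $B$ of the form in (1) and any experiment, which may depend on $B$.

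1. For almost every $(A,x(0))$, with probability one, the data of length $T<\kappa$ are not informative, even with $B$ known. Moreover, $x_i(t)\neq0$ for all $i$ and all $t\le\kappa_i$.
2. For every fixed $x(0)$ and almost every $A$, with probability one, the data of length $T<(\kappa-1)/3$ are not informative, even with $B$ known.

*Proof.* By Fubini's theorem we may fix the seed. Gaussian and Lebesgue measure have the same null sets, so we may work on the event where Lemmas V.2 and V.3 hold.

For 1), take $x(0)$ Gaussian. We prove two statements by induction on $t$:

- $(a_t)$ Every node $j$ with $\kappa_j\ge t$ is unpredictable at time $t$.
- $(b_t)$ If node $i$ resolves itself at time $t$, then $t\ge\kappa_i$.

Statement $(a_0)$ holds by definition. Assume $(a_0),\dots,(a_t)$. Then $\varphi_j(t)\ge\min\{t,\kappa_j+1\}$ for all $j$.

Suppose $i$ resolves itself at time $t$, and let $s$ be the maximum in (3). Since $\dim L_i(t)\le t$,
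$$t\ge n_i+s+\sum_{j\in\mathcal N_i\text{ resolved}}n_j .$$
In particular $s<t$, so every unresolved neighbor has $\kappa_j+1\le s$. All neighbors with $\kappa_j\ge s$ are therefore resolved, and (2) gives $t\ge\kappa_i$. This proves $(b_t)$.

Next let $\kappa_i\ge t+1$. By $(a_t)$, node $i$ is unpredictable at time $t$. If $y_i(t)\in L_i(t)$, Lemma V.2 would show that $i$ resolves itself at time $t$, contrary to $(b_t)$. So $i$ is unpredictable at time $t+1$, which proves $(a_{t+1})$.

Part 1) now follows from $(b_T)$ with Lemma V.1, and from $(a_t)$ with Lemma V.2.

For 2), fix $x(0)$ and suppose the data of length $T$ are informative. By Lemma V.1, every node resolves itself at time $T$, so $T\ge1$. Let $U_i$ be the set of neighbors that $i$ does not resolve at time $T$, and put
$$\rho_i=\dim L_i(T),\qquad\bar\rho_i=\max_{j\in U_i}\rho_j,\qquad q_i=\sum_{j\in\bar{\mathcal N}_i\setminus U_i}n_j .$$
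We have $\varphi_j(T)=\dim L_j(T-1)\ge\rho_j-1$. Thus (3), and (2) evaluated at $s=\max_{j\in U_i}(\kappa_j+1)$, give
$$\rho_i\ge q_i-1+\bar\rho_i,\qquad\kappa_i\le q_i+\max_{j\in U_i}(\kappa_j+1).\tag{4}$$
By Lemma V.1, each $j\in U_i$ resolves $i$, so $q_j\ge2$.

We claim that $\kappa_i+1\le3\rho_i$ whenever $q_i\ge2$. For such $i$, (4) gives $\bar\rho_i<\rho_i$. Induction on $\rho_i$ then yields
$$\kappa_i+1\le q_i+1+3\bar\rho_i\le3(q_i-1+\bar\rho_i)\le3\rho_i .$$
If $q_i=1$, the claim and (4) give $\kappa_i\le1+3\bar\rho_i\le1+3\rho_i$. Since $\rho_i\le T$ for all $i$, we conclude that $\kappa\le3T+1$. ∎

## VI. A Distributed Experiment That Attains the Bound

### A. Fully Actuated Networks

An agent that holds its own state at zero no longer appears in its neighbors' data. Those neighbors can then learn their remaining coefficients and do the same. Algorithm 1 follows this idea. It uses no messages and no knowledge of the graph beyond $\mathcal N_i$.

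> **Algorithm 1** (Agent $i$). Set $c_i=n_i$ if $B$ is known, and $c_i=2n_i$ otherwise. At each time $t$, until step 2 has been executed:
>
> 1. For $s\in[0,t]$, let $J(s)=\{j\in\mathcal N_i:x_j(s)\ne0\}$. If no such $s$ satisfies $t\ge c_i+s+\sum_{j\in J(s)}n_j$, apply an independent standard Gaussian input.
> 2. Otherwise, take the smallest $s$ that does, and set $J=J(s)$. Using the transitions that start at times $s,\dots,t-1$, solve (1) for $A_{ii}$, for $A_{ij}$ with $j\in J$, and for $B_i$ if it is unknown, omitting the other neighbors. From time $t$ on, apply
> $$u_i=-B_i^{-1}\Big(A_{ii}x_i+\sum_{j\in J}A_{ij}x_j\Big).\tag{5}$$

**Theorem VI.1** *(Matching Upper Bound):* Let the network be fully actuated, let $A$ be arbitrary, and let $x(0)$ have no zero entry. Put $k_i=\kappa_i$ if $B$ is known, and $k_i=\kappa'_i\le2\kappa_i$ otherwise. With probability one, under Algorithm 1:

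1. Agent $i$ executes step 2 at time $k_i$ and obtains the true matrices, and $x_i(t)=0$ for all $t>k_i$.
2. The data of length $\max_ik_i$ are informative, and the static feedback (5) makes every consistent system nilpotent.

For an arbitrary initial state, the same holds after one preliminary step of Gaussian inputs.

*Proof.* Consider first the *ideal process*. In it, agent $i$ applies Gaussian inputs for $t<k_i$. For $t\ge k_i$ it applies (5) with $J=J_i$ and the true matrices, so that
$$x_i(t+1)=\sum_{j\in\mathcal N_i\setminus J_i}A_{ij}x_j(t).$$
Each $j$ in this sum has $k_j<s_i<k_i$. Induction on $k_i$ gives $x_i(t)=0$ for $t>k_i$.

For $1\le t\le k_j$, the state $x_j(t)$ has a density given all earlier states and the other agents' states at time $t$. This is because $u_j(t-1)$ is an independent Gaussian vector and $B_j$ is invertible. Hence, almost surely, $x_j(t)\neq0$ exactly when $t\le k_j$.

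Let $Z_i$ be the matrix with columns
$$\operatorname{col}(x_{j_1}(t),\dots,x_{j_p}(t),x_i(t),u_i(t)),\qquad t\in[s_i,k_i-1],$$
where $u_i$ is omitted if $B$ is known. This matrix is square because $k_i-s_i=c_i+\sigma_p$. We show by induction that its leading principal minors are almost surely nonzero.

Each leading minor is an affine function of its last diagonal entry, with slope equal to the previous minor (or $1$ for the first). There are three cases for this entry.

- It is a coordinate of $x(0)$. This can occur only for the first minor, which is then nonzero by assumption.
- It is a coordinate of $x_j(t)$ with $t\ge1$. Then $t\le k_j$: this is clear for $j=i$, and for $j=j_q$ Lemma IV.1(1) gives $t\le s_i+\sigma_q-1\le k_{j_q}$. The other entries of the minor are other state coordinates at times up to $t$. So the entry has a density given them.
- It is a coordinate of $u_i(t)$ with $t<k_i$. It is then Gaussian and independent of the other entries.

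In each case the minor is almost surely nonzero, so $Z_i$ is invertible.

The neighbors outside $J_i$ vanish on $[s_i,k_i-1]$. The data on this window therefore determine $A_{ii}$, the blocks $A_{ij}$ for $j\in J_i$, and $B_i$. Also $J(s)=\mathcal N_i\cap\mathcal V_s$, so the test in Algorithm 1 is the removal test of Section IV. By induction on $t$, Algorithm 1 coincides almost surely with the ideal process. This proves 1).

Every consistent system has the blocks just determined. Under (5), its closed-loop matrix can have a nonzero block $(i,j)$ only if $k_j<k_i$. It is thus strictly block triangular after reordering, which proves 2).

Finally, one step of Gaussian inputs almost surely produces a state without zero entries. ∎

**Remark VI.2** *(Optimality and Relation to Receding Horizon Control):* With $B$ known, Theorems V.4 and VI.1 match at every node. For almost every system and initial state, Algorithm 1 brings each agent to the origin at the earliest time that any given adaptive controller can, even a centralized one.

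With $B$ unknown, let $X_{J_i},X_i,X_i^+,W_i$ hold the samples of $x_{J_i}(t),x_i(t),x_i(t+1),u_i(t)$ for $t\in[s_i,k_i-1]$. Then (5) reads $u_i=W_ig_i$, where
$$\operatorname{col}(X_{J_i},X_i,X_i^+)\,g_i=\operatorname{col}(x_{J_i},x_i,0).$$
This is a local Hankel constraint as in [1], with horizon one and a zero terminal state. The difference is that the rows of the neighbors outside $J_i$ are deleted. □

### B. Agents With Fewer Inputs Than States

The upper bound persists, up to a constant factor, when the couplings enter through the input channels.

**Proposition VI.3** *(Matched Couplings):* Suppose that each $(A_{ii},B_i)$ is controllable, that $m_i\le n_i$, and that $\operatorname{im}A_{ij}\subseteq\operatorname{im}B_i$ for $j\in\mathcal N_i$. There is an experiment in which each agent uses only its local data and a schedule computed from the graph, and which has the following property. For every such system and every $x(0)$, with probability one, the data of length $4\kappa+2$ are informative with $B$ unknown.

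*Proof.* Let $s_i,J_i,\sigma_q$ refer to $c_i=n_i$, and set
$$a_i=\bar n+3s_i,\qquad t_i=\bar n+3\kappa_i+3-n_i\le4\kappa+2 .$$
Let $F_{ij}=B_i^\dagger A_{ij}$, and choose $K_i$ by a fixed rule so that $A_{ii}+B_iK_i$ is nilpotent. Agent $i$ applies Gaussian inputs for $t<t_i$. Afterwards it applies
$$u_i=K_ix_i-\sum_{j\in J_i}F_{ij}x_j,$$
with the matrices fitted on the window $[a_i,t_i-1]$. As before, we analyze the ideal process that uses the true matrices.

By induction on $\kappa_i$, we have $x_i(t)=0$ for $t\ge t_i+n_i$. Indeed, each neighbor $j\notin J_i$ vanishes from time $t_j+n_j\le a_i<t_i$ on. It remains to show that the samples of $\operatorname{col}(x_{J_i},x_i,u_i)$ on the window almost surely have full row rank. The fit is then exact, and every consistent closed loop is block triangular with nilpotent diagonal blocks.

Put $v_j=u_j+\sum_{l\in\mathcal N_j}F_{jl}x_l$. Then
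$$x_j(t+1)=A_{jj}x_j(t)+B_jv_j(t),$$
and $v_j(t)=K_jx_j(t)$ for $t\ge t_j$. The variables $v_j(t)$ with $t<t_j$ have a joint density, since they arise from the Gaussian inputs by an affine map that is triangular in time with unit diagonal. On the window, replacing $u_i$ by $v_i$ is a row operation. The minors are polynomials in these variables, so it suffices to find one choice of them that gives full row rank.

Starting at time $a_i$, allot consecutive slots of lengths $2n_{j_1},\dots,2n_{j_p},2n_i$ to the agents $j_1,\dots,j_p,i$. By Lemma IV.1(1),
$$t_{j_q}\ge a_i+3\sigma_q-n_{j_q}\ge a_i+2\sigma_q .$$
Also $t_i\ge a_i+2\sigma_p+2n_i$. So each of these agents has a free input through the end of its slot.

Steer each of them to zero by time $\bar n$, and keep its state and input at zero until its slot begins. Then apply the input of Lemma II.1. The resulting matrix is block triangular, and its diagonal blocks have full row rank. ∎

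We do not claim that this bound is tight. Matched systems can form a null set, about which Theorem V.4 says nothing.

### C. Examples

*Stars.* For a scalar star with $N\ge5$ nodes, the leaves have $\kappa_i=2$ and $\kappa_i'=3$. The hub has $\kappa_i=4$ and $\kappa_i'=6$. With full actuation and an initial state without zero entries, six steps thus suffice even if $B$ is unknown. In comparison, $D=N$, and the a priori condition of [1] needs more than $N^2$ samples.

*Feedback during the experiment is needed.* Fix an input sequence, a node $i$, and $T\le\sum_{j\in\mathcal N_i}n_j$. A $T\times T$ minor of $[x_{\mathcal N_i}(0)\ \cdots\ x_{\mathcal N_i}(T-1)]$ is a polynomial in $(A,x(0))$. It is not identically zero: for diagonal $A$, its part of highest degree in $x(0)$ is a Vandermonde determinant times a monomial. So for almost every $(A,x(0))$ these columns are independent, and $i$ does not resolve itself. For scalar agents, open-loop experiments therefore need $D$ steps.

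*Some actuation assumption is needed.* In a scalar star where only the hub is actuated, the leaves obey $z(t+1)=\Lambda z(t)+b\,x_{\rm hub}(t)$ with $\Lambda$ diagonal. Let $2T\le N$. The vectors $\Lambda^tz(0)$ for $t<T$ and $\Lambda^tb$ for $t<T-1$ are independent for almost all parameters. To see this, choose $b$ to be the $T$-th power of $\Lambda$ applied to $z(0)$, which gives a Vandermonde matrix. Then $z(0),\dots,z(T-1)$ are independent whatever the hub does, so the hub does not resolve itself. More than $N/2$ steps are needed.

*The lower bound is due to causality.* Consider a fully actuated scalar rooted tree with $B$ known. Someone who knew $A$ and could choose $x(0)$ could make $x(t)$, for $t=0,1,2$, the indicator of the nodes whose depth is congruent to $t$ modulo $3$. Every node would then resolve itself and its parent, and canceling these coefficients leaves a nilpotent matrix. So informative data of length $3$ always exist. By Proposition IV.2 and Theorem V.4(2), on some trees every experiment still needs $\Omega(\log N)$ steps for almost every $A$. No argument that only counts parameters could prove this.

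## VII. Conclusions and Future Work

For fully actuated networks with exact data and no prior bounds, the invariant $\kappa$ determines how far the data requirement of [1] can be reduced when the goal is stabilization. It is the exact threshold for known input matrices and almost every system and initial state. It is within a constant factor of the threshold when the input matrices are unknown or the initial state is chosen.

The exact constants in the latter cases remain open, as does the threshold for general sets of actuated nodes. Our experiment relies on exact cancellation, and we have not bounded its transient or its sensitivity to noise. A known bound on the couplings would invalidate Lemma V.1, and it would be useful to know how much time such a bound saves.
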